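# Reasoning about Topology and Cardinal Directions between Connected Plane Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Topology and direction are two principal kinds of qualitative information about extended objects, and such objects usually come in one piece. Zhang, Liu, Li and Ying asked whether the joint consistency of basic RCC8 constraints and basic Cardinal Direction Calculus (CDC) constraints is decidable over connected plane regions, that is, regular closed sets with connected interior. This paper proves that the problem is NP-complete. No tameness is assumed of the regions. Membership in NP also holds with disjunctive constraints, with Rectangle Algebra constraints, and when only some variables are required to be connected. In particular, RCC8 with interior-connectedness constraints is NP-complete over the nonempty regular closed subsets of the plane. Its decidability was left open by Kontchakov, Pratt-Hartmann and Zakharyaschev, who showed that polygons do not suffice. The proof builds a solution by iterating one map of a small surface into itself, and reduces the existence of that map to a graph drawing problem.

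# 1 Introduction

A description of a map seldom uses one kind of relation only. It may say that two countries share a border and that one lies to the north of the other, and it normally assumes that each is a single piece. The first kind of statement belongs to RCC8 [11], and the second to the Cardinal Direction Calculus (CDC) of Goyal and Egenhofer [4]. The tacit assumption is connectedness.

Zhang, Liu, Li and Ying [13] gave a cubic algorithm for complete basic CDC networks over connected regions. It rests on the fact that a consistent network has a canonical solution made of pixels in a small frame. At the end of their paper they asked whether consistency remains decidable when basic RCC8 constraints are added.

Several neighbouring problems have been solved. Over possibly disconnected regions, the combination of RCC8 and CDC is NP-complete [10, 3]. Over closed disks, RCC8 alone is NP-complete. The upper bound is due to Schaefer, Sedgwick and Štefankovič [12] and comes from their work on string graphs. On the other hand, connectedness together with Boolean operations on regions is undecidable in the plane [6].

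The closest work is that of Kontchakov, Pratt-Hartmann and Zakharyaschev [7]. They studied the language RCC8$c^\circ$, which adds to RCC8 constraints saying that a region has connected interior. They proved NP-completeness over polygons. They also found constraints that are satisfiable in the plane but not by polygons, and constraints that force a region to have infinitely many components. Decidability over all regular closed sets was left open. Their examples show where the difficulty lies: regions may touch only in the limit of infinitely many interlocking parts, so a search through finite pictures of the regions can miss every solution. To our knowledge, both questions have remained open.

This paper answers both. We prove that consistency of RCC8, CDC and Rectangle Algebra constraints, with any set of variables required to have connected interior, is in NP. It is NP-hard already when all variables are connected and the RCC8 and CDC networks are complete and basic.

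The role of the canonical solution is taken by a *self-similar* solution. Each connected region grows along an infinite path, which comes closer to its points of contact in every round. We describe the space reserved for future rounds by a surface made of squares and bands. The main lemma shows that polynomially many bands suffice, however complicated the earlier rounds have been. Hence some description occurs twice, and the rounds between the two occurrences can be repeated for ever. The existence of such a repeatable block is an instance of the drawing problem solved in [12]. The idea of mapping a banded surface into itself is borrowed from the theory of train tracks (see [2]). Here bands may cross one another, since some pairs of regions may overlap.

Section 2 fixes the basic notions. Section 3 turns a network into a routing problem for connected open sets. Section 4 introduces self-similar solutions and bounds their size. Section 5 gives the algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

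# 2 Joint Networks: Basic Notions

We write $a^\circ$ and $\overline a$ for the interior and the closure of a set $a$.

**Definition 1** (region, connected region). A *region* is a nonempty set $a\subseteq\mathbb R^2$ with $a=\overline{a^\circ}$. As in [13], a region is called *connected* if $a^\circ$ is connected.

The closure of a nonempty connected open set is a connected region.

There are eight basic RCC8 relations. Regions $a,b$ are in relation DC if they are disjoint, and EC if they meet but their interiors do not. They are in relation PO if their interiors meet and neither contains the other, and EQ if they are equal. If $a\subsetneq b$, the relation is NTPP when $a\subseteq b^\circ$, and TPP otherwise. The remaining two relations are the converses of TPP and NTPP.

For a bounded set $b$, let $\mathcal M(b)$ be its minimum bounding rectangle. The lines through the sides of $\mathcal M(b)$ cut the plane into nine *tiles*. The basic CDC relation $\mathsf{dir}(a,b)$ between bounded regions records which tiles of $b$ meet $a^\circ$. The basic Rectangle Algebra (RA) relation [1] records the order of the endpoints of the projections of $a$ and $b$ on each axis. In each calculus, a general relation is a union of basic ones. All these relations are preserved by *rescaling*, that is, by applying an increasing homeomorphism to each axis.

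**Definition 2** (joint network). A *joint network* $\mathcal N$ consists of variables $1,\dots,n$, some of which are declared *connected*, and a set of RCC8, CDC and RA constraints. A variable is *bounded* if it occurs in a CDC or RA constraint. A *solution* is a tuple of regions $a_1,\dots,a_n$ satisfying the constraints, in which connected variables have connected values and bounded variables have bounded values. The network is *consistent* if it has a solution.

An instance of *weak realizability* is a graph together with a set of pairs of edges that are allowed to cross. The question is whether the graph can be drawn in the plane so that no other pair of edges meets, except at a common end. In a drawing, edges are simple arcs that do not pass through vertices.

**Proposition 1** ([12]). *Weak realizability is in NP.*

Arcs in this paper may be taken polygonal, and we put them in general position by small perturbations without further comment. We use elementary facts of plane topology freely.

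# 3 Routing Problems

This section isolates the part of the consistency problem that concerns connectedness.

## 3.1 Zones and Demands

A *grid* is the plane graph formed by the unit squares of an integer rectangle. Its *cells* are its closed faces, including the outer one. A *zone* $A$ is the complement of a union of cells. The other cells are *allowed* in $A$, and their union is $\overline A$. A *wall* of $A$ is a closed grid edge lying in a cell that is not allowed. The walls are disjoint from $A$ and cover its boundary. So a connected set that meets $A$ and misses its walls lies in $A$.

A set of *sites* is a set $P$ of grid vertices that are not on the outer cell and have pairwise $\ell_\infty$-distance at least 3.

**Definition 3** (routing problem). A *routing problem* consists of

- a grid with a set $P$ of sites;
- *colours* $1,\dots,m$, each colour $c$ with a zone $A_c$;
- a symmetric irreflexive *conflict* relation $\perp$ on the colours;
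- *demands* $(p,Q,K)$, where $p$ is a site, $Q$ is one of the four cells at $p$, and $K$ is a nonempty set of colours without conflicts.

Every colour must occur in some demand. A *solution* is a family of connected open sets $X_c\subseteq A_c$ such that $X_c\cap X_d=\varnothing$ for $c\perp d$, and
$$p\in\overline{Q^\circ\cap\textstyle\bigcap_{c\in K}X_c}\qquad\text{for every demand }(p,Q,K).$$

**Definition 4** (tight solution). A solution is *tight* if

- each $\overline{X_c}$ is a compact subset of $A_c\cup P$; and
- $\overline{X_c}\cap\overline{X_d}=\varnothing$ whenever $c\perp d$ and no site lies in $\overline{A_c}\cap\overline{A_d}$.

## 3.2 Sketches

Let $\mathcal N$ be a joint network. Suppose we are given a grid with sites, a zone $A_i$ for each variable $i$, and a set $\mathrm{In}(p)$ of variables for each site $p$. Put $\mathrm{Cl}(p)=\{i:p\in\overline{A_i}\}$. These two sets are meant to list the regions that contain $p$ in their interior and those that contain $p$. Define

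- $i\,\mathsf C\,j$ if $i,j\in\mathrm{Cl}(p)$ for some $p$;
- $i\,\mathsf O\,j$ if $i,j\in\mathrm{In}(p)$ for some $p$;
- $i\sqsubseteq j$ if $i\in\mathrm{Cl}(p)$ implies $j\in\mathrm{Cl}(p)$ for all $p$;
- $i\ll j$ if $j\not\sqsubseteq i$, and $i\in\mathrm{Cl}(p)$ implies $j\in\mathrm{In}(p)$ for all $p$.

We read these relations as "meet", "have interiors that meet", "is contained in" and NTPP. They then *predict* a basic RCC8 relation for each pair of variables. The predicted CDC and RA relations between bounded variables $i,j$ are those between $\overline{A_i}$ and $\overline{A_j}$.

**Definition 5** (sketch). A *sketch* of $\mathcal N$ consists of the data above and, for each site $p$ and each $i\in\mathrm{Cl}(p)$, a cell $Q(p,i)$ at $p$ that is allowed in $A_i$. We require the following.

- **(K1)** Every variable lies in some $\mathrm{In}(p)$, and $i\in\mathrm{In}(p)$ implies $p\in A_i$.
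- **(K2)** If $i\sqsubseteq j$, then $A_i\subseteq A_j$, and $i\in\mathrm{In}(p)$ implies $j\in\mathrm{In}(p)$.
- **(K3)** If $i\in\mathrm{Cl}(p)$ and $j\in\mathrm{In}(p)$, then $i\,\mathsf O\,j$.
- **(K4)** For every bounded variable $i$, the zone $A_i$ is bounded, and each side of $\mathcal M(A_i)$ contains a site $p$ with $i\in\mathrm{Cl}(p)$. If $j$ is also bounded, each tile of $A_j$ that meets $A_i$ has in its interior a site $p$ with $i\in\mathrm{In}(p)$.
- **(K5)** The predicted relations satisfy the constraints of $\mathcal N$.

These conditions can be checked in polynomial time.

A sketch determines a routing problem. The colours are the connected variables, with their zones, and $c\perp d$ if $c\,\mathsf O\,d$ fails. For each variable $i$, let $K_i$ be the set of colours $c$ with $i\sqsubseteq c$. It has no conflicts, by (K1) and (K2). The demands are the triples $(p,Q(p,i),K_i)$ with $i\in\mathrm{Cl}(p)$ and $K_i\neq\varnothing$.

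**Lemma 1.** *A consistent joint network has a sketch, of size polynomial in $n$, whose routing problem has a solution.*

*Proof.* Let $a_1,\dots,a_n$ be a solution. For all $i,j$, including $i=j$, choose a point from each nonempty set among
$$a_i\cap a_j,\qquad a_i^\circ\cap a_j^\circ,\qquad a_i\setminus a_j,\qquad a_i\setminus a_j^\circ .$$
For bounded variables $i,j$, also choose a point of $a_i$ on each side of $\mathcal M(a_i)$, and a point of $a_i^\circ$ in the interior of each tile of $a_j$ that meets $a_i^\circ$. Let $P$ be the set of these $O(n^2)$ points.

Take $\delta>0$ smaller than a third of every nonzero difference of $x$-coordinates or of $y$-coordinates in $P$. Take it also so small that, for $p\in P$, the square $p+[-\delta,\delta]^2$ meets only those $a_i$ that contain $p$. Draw the horizontal and vertical lines at distances $0$ and $\delta$ from each point of $P$. After rescaling, the bounded rectangles between these lines form a grid with sites $P$.

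Allow in $A_i$ the cells whose interior meets $a_i^\circ$, and put $\mathrm{In}(p)=\{i:p\in a_i^\circ\}$. Then $a_i^\circ\subseteq A_i$, and the choice of $\delta$ gives $\mathrm{Cl}(p)=\{i:p\in a_i\}$. By the choice of $P$, the predicted RCC8 relations are the actual ones. For a bounded variable $i$, the sides of $\mathcal M(a_i)$ lie on grid lines. So $\mathcal M(A_i)=\mathcal M(a_i)$, and the predicted CDC and RA relations are also the actual ones. Conditions (K1)–(K5) follow.

If $p\in a_i$, then $p\in\overline{Q^\circ\cap a_i^\circ}$ for some cell $Q$ at $p$. Take it as $Q(p,i)$. Since $a_i^\circ\subseteq a_c^\circ$ for $c\in K_i$, the sets $X_c=a_c^\circ$ solve the routing problem. □

**Lemma 2.** *If the routing problem of a sketch of $\mathcal N$ has a tight solution, then $\mathcal N$ has a solution consisting of bounded regions.*

*Proof.* Let $(X_c)$ be a tight solution, and let $\nu(j)$ be the number of variables $i\sqsubseteq j$. The letters $c,d$ always denote colours. We first secure containment and disjointness, and then correct the regions near the sites.

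*Step 1.* Define compact sets
$$Z_j=\{p:j\in\mathrm{In}(p)\}\cup\bigcup_{c\ll j}\overline{X_c},\qquad W_j=Z_j\cup\bigcup_{c\sqsubseteq j}\overline{X_c}.$$
A site $p$ lies in $\overline{X_c}$ only if $c\in\mathrm{Cl}(p)$, and so it lies in $W_j$ only if $j\in\mathrm{Cl}(p)$. By tightness, $\overline{X_c}$ meets $\overline{X_d}$ only if $c\,\mathsf C\,d$. With (K1)–(K3), this gives the following.

- $Z_j\subseteq A_j$. Indeed, for $c\ll j$ we have $A_c\subseteq A_j$, and each site $p\in\overline{X_c}$ has $j\in\mathrm{In}(p)$.
- If $i\sqsubseteq j$, then $Z_i\subseteq Z_j$. If $i\ll j$, then $W_i\subseteq Z_j$ and $\nu(i)<\nu(j)$.
- If $W_i$ meets $W_j$, then $i\,\mathsf C\,j$.
- If $Z_i$ meets $W_j$, then some site $p$ has $i\in\mathrm{In}(p)$ and $j\in\mathrm{Cl}(p)$, so $i\,\mathsf O\,j$.
- If $X_c$ meets $X_d$, where $c\sqsubseteq i$ and $d\sqsubseteq j$, then $c\,\mathsf O\,d$, so $i\,\mathsf O\,j$.

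Let $V_j$ be the union of the sets $X_c$ with $c\sqsubseteq j$ and the open $\varepsilon\nu(j)$-neighbourhood of $Z_j$. For small $\varepsilon>0$, these bounded open sets have the following properties.

1. $V_j\subseteq A_j$.
2. If $i\sqsubseteq j$, then $V_i\subseteq V_j$. If $i\ll j$, then $\overline{V_i}\subseteq V_j$.
3. $V_i$ meets $V_j$ only if $i\,\mathsf O\,j$. Their closures meet only if $i\,\mathsf C\,j$.
4. If $j\in\mathrm{In}(p)$, then $p\in V_j$. If $p\in\overline{V_j}$, then $j\in\mathrm{Cl}(p)$.
5. $V_j$ is connected if $j$ is a connected variable.

For property 5, let $c\sqsubseteq j$. Then $c,j\in K_c$, so a demand forces $X_c$ to meet $X_j$. Also, a demand puts every site $p$ with $j\in\mathrm{In}(p)$ in $\overline{X_j}$. Thus $\bigcup_{c\sqsubseteq j}X_c$ is connected, and its closure contains $Z_j$.

*Step 2.* For each site $p$ and each $i\in\mathrm{Cl}(p)\cup\{0\}$, choose a sequence of closed round disks that shrink to $p$ and contain no site. All the disks are to be pairwise disjoint and to miss the nowhere dense sets $\partial V_j$. Take them so close to $p$ that they lie in $V_j$ for $j\in\mathrm{In}(p)$, and miss $\overline{V_j}$ for $j\notin\mathrm{Cl}(p)$. For $i\ne0$, take them inside
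$$Q(p,i)^\circ\cap\textstyle\bigcap_{c\in K_i}X_c .$$
The demands make this possible.

Consider a disk of radius $r$ belonging to $(p,i)$. Put $U=\mathrm{In}(p)\cup\{j:i\sqsubseteq j\}$ if $i\neq0$, and $U=\mathrm{In}(p)$ if $i=0$. The set $U$ is closed upwards under $\sqsubseteq$ and contained in $\mathrm{Cl}(p)$, and any two of its members are related by $\mathsf O$. Make these changes.

- For $j\notin U$, remove from $V_j$ the concentric closed disk of radius $r(1-\nu(j)/(3n))$.
- For $j\in U$, add to $V_j$ the concentric open disk of radius $r\nu(j)/(3n)$.

Finally, remove each site $p$ from those $V_j$ with $j\notin\mathrm{In}(p)$. The resulting sets $V_j'$ are open.

Properties 1 and 4 clearly persist. Property 2 persists because $U$ is closed upwards, and because removed disks strictly shrink and added disks strictly grow as $\nu$ increases. At the sites it follows from property 4. Property 3 persists because points are added only within distance $r/3$ of the centre of a disk, where only members of $U$ remain.

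Let $j$ be connected. Nothing is added to $V_j$, since for $j\in U$ the whole disk already lies in $V_j$. Each removed disk lies in $V_j$ or is disjoint from it. Two points of $V_j'$ can be joined in $V_j$ by a path avoiding the removed sites. This path meets finitely many removed disks and can be diverted around each. So property 5 persists.

Put $a_j=\overline{V_j'}$. By property 4 and the disks for $(p,j)$, we have $p\in a_j$ exactly when $j\in\mathrm{Cl}(p)$. By property 4 and the disks for $(p,0)$, we have $p\in a_j^\circ$ exactly when $j\in\mathrm{In}(p)$. With properties 2 and 3, this shows that the RCC8 relations are the predicted ones. Since $a_j\subseteq\overline{A_j}$, condition (K4) shows the same for the CDC and RA relations. By (K5) and property 5, the regions $a_j$ solve $\mathcal N$. □

# 4 Self-Similar Solution

Fix a routing problem. We show that it has a solution exactly when it has a finite certificate of polynomial size, and that every certificate generates a tight solution.

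Write $c\approx d$ if $c=d$ or $c\perp d$. A *type* is a nonempty set of colours, which may contain conflicts. Two types *clash* if one contains a colour $c$ and the other a colour $d$ with $c\approx d$. Objects that carry types clash if their types do.

For a site $p$, let $D_p=p+[-\frac12,\frac12]^2$. Let $\lambda D_p$ be its image under the homothety with centre $p$ and ratio $\lambda$. For $0<\lambda\le1$, this homothety preserves membership of points of $D_p$ in each zone and each open cell.

## 4.1 Tracks and Steps

**Definition 6** (track). A *track* $R$ is an abstract compact surface made of a copy of each square $D_p$ and finitely many rectangles, called *bands*. Each band $\beta$ has a type $\tau(\beta)$.

For each colour $c$ there is one *leaf* band, of type $\{c\}$, which is attached by one end. The midpoint of its free end is the *port* $s_c$. Every other band is attached by both ends.

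The ends are glued to pairwise disjoint arcs on the boundaries of the squares, called *mouths*. The gluing is untwisted, that is, the standard orientations of the squares extend over the bands. A mouth of $\beta$ misses the grid and lies in $A_c$ for all $c\in\tau(\beta)$.

Let $R_c$ be the union of the sets $D_p\cap A_c$ and the bands whose type contains $c$. Let $\widehat R_c$ be the union of $R_c$ and all the squares. It is compact.

The *shape* of a track records the bands, their types, and the cyclic order of the mouths and the four grid edges around each square. There are finitely many shapes with a given number of bands.

**Definition 7** (admissible map). A continuous map $f:R\to R'$ between tracks is *admissible* if

- on every square $D_p$ it is the homothety with centre $p$ and a common ratio $\lambda\in(0,1]$;
- $f(R_c)\subseteq R'_c$ for all $c$;
- it is injective on $\widehat R_c\cup\widehat R_d$ whenever $c\approx d$.

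An admissible map from $R$ to the plane is defined in the same way, with $A_c$ in place of $R_c'$. We write $R\preceq R'$ if some admissible map $R\to R'$ takes each port to the port of the same colour.

Admissible maps compose. Note that the images of two bands may cross when the bands do not clash.

**Definition 8** (step, certificate). A *step from $R'$ into $R$* consists of an admissible map $f:R'\to R$ of ratio less than 1 and, for each colour $c$, a path $\gamma_c$ in $R_c$ from $s_c$ to $f(s'_c)$. We require the following.

- **(S1)** $\gamma_c$ misses every $f(D_p)$, and it misses $\gamma_d\cup f(\widehat{R'}_d)$ whenever $c\perp d$.
- **(S2)** For every demand $(p,Q,K)$, the paths $\gamma_c$ with $c\in K$ have a common point in $D_p^\circ\cap Q^\circ$.

A *certificate* is a track $R$, an admissible map $\pi$ from $R$ to the plane, and a step from $R$ into itself.

Thus in one step every demand is visited once, and room is left for a copy of $R'$.

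**Lemma 3.** *(i) If there are steps from $R''$ into $R'$ and from $R'$ into $R$, there is a step from $R''$ into $R$.*

*(ii) If there is a step from $R'$ into $R$, and $R''\preceq R'$ and $R\preceq R^*$, there is a step from $R''$ into $R^*$.*

*Proof.* For (i), let the steps be $(f',\gamma')$ and $(f,\gamma)$. Take the map $ff'$, and for each $c$ the path $\gamma_c$ followed by $f(\gamma'_c)$. Condition (S2) is inherited from $\gamma$. For the first part of the path, (S1) follows from (S1) for $(f,\gamma)$, because $f(\widehat{R'}_d)$ contains both $f(\gamma_d')$ and $ff'(\widehat{R''}_d)$. For the second part, use this observation with $c,d$ exchanged, (S1) for $(f',\gamma')$, and the injectivity of $f$.

For (ii), compose the step with the two given maps. □

**Lemma 4.** *We have $R\preceq R^*$ whenever $R^*$ arises from $R$ by one of the following operations.*

- *Sliding: move and resize the mouths continuously along the boundaries of the squares. Throughout the motion, distinct mouths with clashing types stay disjoint, and each mouth stays in the zones of its colours.*
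- *Deleting: remove a band $\beta$ whose two mouths lie in a boundary arc $J$ of a square, where $J$ lies in the zones of the colours of $\beta$ and meets no other mouth that clashes with $\beta$.*
- *Fusing: take two non-leaf bands that run side by side, with no mouth or grid point between them at either end. Fill in the rectangle between them, and give the resulting band the union of their types.*

*In particular, $R\preceq R^*$ if the two tracks have the same shape.*

*Proof.* For sliding, map each $D_p$ onto $\frac12D_p$. Regard the radial coordinate of the collar $D_p\setminus\frac12D_p$ as time, so that each moving mouth traces a strip. Map each band onto the corresponding band of $R^*$, extended by its strips. The strips lie in the required zones, and clashing strips are disjoint.

For deleting, halve the squares again and extend the other bands radially through the collars. Map $\beta$ onto a U-shaped strip that runs in the collar alongside $J$. It meets no strip that clashes with it.

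For fusing, use the inclusion map. □

## 4.2 From a Certificate to a Solution

**Lemma 5.** *A routing problem with a certificate has a tight solution.*

*Proof.* Let $(R,\pi,f,\gamma)$ be a certificate, and put
$$\rho_c=\pi\Big(\bigcup_{k\ge0}f^k(\gamma_c)\Big).$$
The path $f^k(\gamma_c)$ ends where $f^{k+1}(\gamma_c)$ begins. So $\rho_c$ is a bounded connected subset of $A_c$. We establish four further properties.

(a) *If $c\perp d$, then $\rho_c\cap\overline{\rho_d}=\varnothing$.* Fix $k$. The compact set
$$\gamma_d\cup f(\gamma_d)\cup\dots\cup f^k(\gamma_d)\cup f^{k+1}(\widehat R_d)$$
contains all the paths $f^l(\gamma_d)$. We claim that it misses $f^k(\gamma_c)$. All powers of $f$ are injective on $\widehat R_c\cup\widehat R_d$. For the last two terms, apply $f^k$ to (S1). For $l<k$, the path $f^k(\gamma_c)$ lies in $f^{l+1}(\widehat R_c)$, which misses $f^l(\gamma_d)$ by (S1). This proves the claim. Since $\pi$ is injective on the same set, (a) follows.

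(b) *$\overline{\rho_c}\subseteq A_c\cup P$.* Let $Z$ be the union of $\gamma_c$ and the $f$-images of the bands whose type contains $c$. It is a compact subset of $R_c$. Let $Z_0$ be its part in the squares. The set $Z\cup\bigcup_{k\ge1}f^k(Z_0)$ contains $\gamma_c$ and is mapped into itself by $f$. Since $f$ contracts the squares, its closure adds only sites.

(c) *If $c\perp d$ and $\overline{\rho_c}$ meets $\overline{\rho_d}$, then some site lies in $\overline{A_c}\cap\overline{A_d}$.* By injectivity of $\pi$, the closures of $R_c$ and $R_d$ meet. If they meet outside the squares, they share a band and hence its mouth. So some point of a square $D_p$ lies in $\overline{A_c}\cap\overline{A_d}$, and then so does $p$.

(d) *For every demand $(p,Q,K)$, the site $p$ is a limit of points of $Q^\circ\cap\bigcap_{c\in K}\rho_c$.* Take the points $\pi f^k(z)$, where $z$ is given by (S2).

It remains to thicken. Let $F_c$ be the union of $\mathbb R^2\setminus A_c$ and the sets $\overline{\rho_d}$ with $d\perp c$. By (a), this closed set misses $\rho_c$. Let $X_c$ be the union, over $x\in\rho_c$, of the open disks with centre $x$ and radius
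$$\min\{\varepsilon,\ \operatorname{dist}(x,F_c)/3\}.$$
The sets $X_c$ are bounded, open and connected. They lie in their zones, are disjoint for conflicting colours, and satisfy the demands by (d).

Suppose $y\in\overline{X_c}\setminus A_c$. Then there are centres $x_k\in\rho_c$ with $|x_k-y|\le|x_k-y|/3+o(1)$. So $y\in\overline{\rho_c}$, and $y\in P$ by (b). The second condition of tightness follows from (c) when $\varepsilon$ is small. □

## 4.3 Layouts

For the converse, fix a solution $(X_c)$ and an integer $T$. We construct radii $1>r_1>\dots>r_T>0$ and, for each colour $c$, a simple polygonal arc
$$\alpha_c^1\alpha_c^2\cdots\alpha_c^T\subseteq X_c\setminus P .$$
Write $s_c^t$ for the first point of $\alpha_c^t$. The *history* $H_c^t$ is the part of the arc up to $s_c^t$.

Begin with distinct points $s_c^1\in X_c\setminus P$. Given the histories $H_c^t$, choose $r_t$ so small that the squares $r_tD_p$ miss all of them. For each demand $(p,Q,K)$, choose a different point in the nonempty open set
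$$(r_tD_p)^\circ\cap Q^\circ\cap\textstyle\bigcap_{c\in K}X_c .$$
Prolong $H_c^t$ by an arc $\alpha_c^t$ that visits the points chosen for the demands involving $c$, and stops just after the last, inside its square. This is possible because a connected open plane set stays connected when a simple polygonal arc inside it and finitely many points are removed.

Let $\Sigma_t$ be the sphere $\mathbb R^2\cup\{\infty\}$ with the interiors of the squares $r_tD_p$ removed. Its *marked points* are $\infty$, the midpoints of the grid edges, and the points $s_c^t$. Let $h$ be the total number of boundary components and marked points. It does not depend on $t$ or $T$.

**Definition 9** (layout). A *layout at level $t$* is a finite family of simple arcs in $\Sigma_t$, called *strands*, each with a type. For each colour $c$ there is one *leaf* strand, of type $\{c\}$, from $s_c^t$ to $\partial\Sigma_t$. Every other strand has both ends on $\partial\Sigma_t$. Strands meet $\partial\Sigma_t$ and the marked points only at their ends. The ends on $\partial\Sigma_t$ are distinct and off the grid. We require the following.

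- **(L1)** A strand lies in $A_c$ for every colour $c$ of its type.
- **(L2)** Distinct clashing strands are disjoint.
- **(L3)** A strand that clashes with $\{d\}$ misses $H_d^t$, except that the leaf of $d$ begins at $s_d^t$.

Thickening the strands of a layout $\Lambda$ slightly gives a track $R(\Lambda)$, together with an admissible map to the plane of ratio $r_t$. By Lemmas 3 and 4, the choice of thickness does not affect the existence of steps.

**Lemma 6.** *There is a layout at level $T$. For every layout $\Lambda'$ at level $t+1$, there are a layout $\Lambda$ at level $t$ and a step from $R(\Lambda')$ into $R(\Lambda)$.*

*Proof.* At level $T$, take the components of the sets $\alpha_c^T\cap\Sigma_T$, with type $\{c\}$.

Given $\Lambda'$, extend the leaf of each colour $c$ backwards along $\alpha_c^t$. By (L3), the extended arc is simple, and clashing arcs remain disjoint. Intersect all the arcs with $\Sigma_t$, and let $\Lambda$ consist of the components, with inherited types. Conditions (L1)–(L3) follow from those for $\Lambda'$ and from the construction of the arcs $\alpha_c^t$.

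Thicken $\Lambda$ to obtain a track $R$ with its map $\pi$ to the plane. Then thicken $\Lambda'$ much less to obtain $R'$ and $\pi'$. The image of a band of $R'$ passes alternately through squares $r_tD_p$ and along strands of $\Lambda$ of the same type. So it lifts to $R$. This defines a map $f:R'\to R$ with $\pi f=\pi'$ and $f(R'_c)\subseteq R_c$. Its ratio is $r_{t+1}/r_t$, and it inherits the required injectivity from $\pi'$.

Likewise $\alpha_c^t$ lifts to a path $\gamma_c$, and these paths satisfy (S2). The arc $\alpha_c^t$ misses the squares $r_{t+1}D_p$. For $d\perp c$ it misses $\alpha_d^t$ and, by (L3), all strands of $\Lambda'$ whose type contains $d$. This gives (S1). □

## 4.4 Small Certificates

Each application of Lemma 6 may increase the number of strands enormously. The next lemma brings it down again. Parallel strands cannot simply be pushed together, since the histories may reach in between them from both sides. We show that among many parallel strands there are two that can follow the same route.

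Put
$$N=m+3hm(m+2).$$

**Lemma 7.** *For every layout $\Lambda$ there is a layout $\Lambda^*$ at the same level, with at most $N$ strands, such that $R(\Lambda)\preceq R(\Lambda^*)$.*

*Proof.* Let $t$ be the level. It suffices to lower the number of strands by one whenever it exceeds $N$.

*Step 1. Trivial strands.* Call a non-leaf strand *trivial* if, together with an arc of $\partial\Sigma_t$, it bounds a disk in $\Sigma_t$ without marked points. Suppose there is one. Choose a trivial strand $Y$ whose disk $\Delta$ is minimal, and let $J$ be the boundary arc.

Another strand that clashes with $Y$ and ends on $J$ would lie in $\Delta$. It would not be a leaf, since $\Delta$ has no marked point, so it would be trivial with a smaller disk. Similarly, if a wall of the zone of a colour of $Y$ met $J$, its midpoint would lie in $\Delta$. So neither happens, and Lemma 4 allows us to delete $Y$.

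From now on we assume that no strand is trivial.

*Step 2. A rectangle.* Some colour occurs in more than $3h(m+2)$ non-leaf strands. By (L2), these are pairwise disjoint. Call two of them *parallel* if, with two arcs of $\partial\Sigma_t$, they bound a rectangle without marked points. By the usual Euler characteristic count, disjoint nontrivial arcs on a sphere with $h$ holes and marked points fall into at most $3h$ parallel classes.

Hence there is a rectangle $\Omega\subseteq\Sigma_t$ without marked points that contains strands
$$E_0,E_1,\dots,E_{m+2}$$
with a common colour, in this order from left to right. Its left and right sides are $E_0$ and $E_{m+2}$. Its top and bottom lie on $\partial\Sigma_t$.

Call a strand *inner* if it lies in $\Omega\setminus(E_0\cup E_{m+2})$. An inner strand is neither a leaf nor trivial, so it joins the top to the bottom. It therefore divides $\Omega$ into a left and a right part.

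A *barrier* is one of the following arcs:

- the part of a grid edge in $\Sigma_t$;
- the union of a history $H_d^t$ and the leaf of $d$, which we give type $\{d\}$;
- a non-leaf strand that is not inner.

A barrier *blocks* a colour $c$ if it belongs to a wall of $A_c$ or its type clashes with $\{c\}$. By (L1)–(L3), an inner strand misses every barrier that blocks one of its colours.

No barrier is contained in $\Omega\setminus(E_0\cup E_{m+2})$, since those of the first two kinds contain marked points. So every component of the intersection of a barrier with $\Omega$ meets $E_0$ or $E_{m+2}$. Call the component a *left piece* if it meets $E_0$, and a *right piece* otherwise. A left piece that blocks a colour of an inner strand lies to the left of that strand. A right piece that does so lies to its right.

*Step 3. Two strands with the same left obstacles.* Order the inner strands by the transitive closure $<$ of the relation "$Y$ clashes with $Y'$ and lies to its left". If $Y<Y'$, then $Y$ and its left part lie to the left of $Y'$. So $<$ is a strict partial order.

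Let $S(Y)$ be the union of the types of all inner strands $\le Y$. Let $L(Y)$ be the union of $E_0$ and all left pieces that block a colour in $S(Y)$. This is a compact connected polygonal set. Each of these pieces lies to the left of some strand $\le Y$, so $L(Y)$ lies to the left of $Y$. Also, $Y<Y'$ implies $L(Y)\subseteq L(Y')$.

We have $E_1<\dots<E_{m+1}$. The sets $S(E_1)\subseteq\dots\subseteq S(E_{m+1})$ are nonempty and there are only $m$ colours, so two consecutive sets are equal. Take a maximal chain between the two strands concerned. It contains strands $Z<Z'$ with no strand strictly between them in the order, and with $S(Z)=S(Z')$. In particular,
$$L(Z)=L(Z').$$

*Step 4. Rerouting.* Since $Z$ is maximal among the strands below $Z'$, we can list the strands $\le Z'$, compatibly with the order, as
$$Y_1,\dots,Y_{k-1},\ Y_k=Z,\ Y_{k+1}=Z' .$$
Identify $\Omega$ piecewise linearly with a square. For $i\le k$, let $U_i$ be the closed $i\varepsilon$-neighbourhood of $L(Y_i)$ in $\Omega$, in the $\ell_\infty$ metric. For small $\varepsilon$, it is a connected subsurface that contains $E_0$ and lies to the left of $Y_i$.

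Consider the component of $\Omega\setminus U_i$ that contains the right side. Its frontier in $\Omega$ is a single arc $Y_i^*$ from top to bottom. Let $Y^*_{k+1}$ be a parallel copy of $Y_k^*$, immediately to its right. These arcs have two properties.

1. $L(Y_i)$ lies to the left of $Y_i^*$, and $Y_i$ lies to its right. For $i=k+1$ this uses $L(Z)=L(Z')$.
2. If $Y_i<Y_j$, then $Y_i^*$ lies to the left of $Y_j^*$. For $j\le k$, this holds because $U_i$ lies in the interior of $U_j$ relative to $\Omega$. For $j=k+1$ and $i<k$, we have $L(Y_i)\subseteq L(Z')=L(Z)$, so $Y_i^*$ lies to the left even of $Y_k^*$.

Replace every $Y_i$ by $Y_i^*$, with the same type. By property 1, the closed strip between $Y_i^*$ and $Y_i$ misses every barrier that blocks a colour of $Y_i$. Indeed, the left pieces of such a barrier lie in $L(Y_i)$, and its right pieces lie to the right of $Y_i$. In particular, the strip lies in the zones of the colours of $Y_i$.

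Clashing inner strands keep their left-to-right order. If both are moved, this is property 2. If only one is moved, it is the left one, because the moved strands are closed downwards. It moves further left.

So the new family is a layout. Move the ends of each $Y_i$ to those of $Y_i^*$, at constant speed along the top and the bottom. No end passes a clashing end, or a wall of the zone of one of its colours. Hence the new track arises from the old one by sliding.

Finally, $Y_k^*$ and $Y_{k+1}^*$ run side by side. Discard $Y_{k+1}^*$ and add its colours to $Y_k^*$. The result is a layout, because $Y_k^*$ also has $L(Z')$ and all of $Y_1^*,\dots,Y_{k-1}^*$ on its left, and $Z'$ on its right. On tracks this operation is fusing. By Lemma 4, we have saved one strand as required. □

**Theorem 1.** *For a routing problem, the following are equivalent:*

1. *it has a solution;*
2. *it has a certificate with at most $N$ bands;*
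3. *it has a tight solution.*

*Proof.* By Lemma 5, only the implication from 1 to 2 needs proof. Let $T$ exceed the number of shapes of tracks with at most $N$ bands. This is legitimate because $N$ does not depend on $T$.

Start at level $T$ and apply Lemmas 7 and 6 alternately. With Lemma 3(ii), this gives tracks $R^T,\dots,R^1$ and a step from each $R^{t+1}$ into $R^t$. Each of these tracks has at most $N$ bands and an admissible map to the plane.

Two of them, say $R^t$ and $R^u$ with $t<u$, have the same shape. By Lemma 3(i), there is a step from $R^u$ into $R^t$. By Lemma 4, $R^t\preceq R^u$. So Lemma 3(ii) gives a step from $R^t$ into itself. □

# 5 A Consistency Checking Algorithm

Theorem 1 bounds the track of a certificate, but not the complexity of its maps and paths. We leave the search for these to Proposition 1.

## 5.1 Drawing a Certificate in the Plane

**Definition 10** (picture). A *picture* of a track $R$ consists of the following objects in the plane.

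- **(P1)** For each band $\beta$, a closed topological disk $B_\beta$. It meets the squares $D_p$ exactly in the mouths of $\beta$, and lies in $A_c$ for all $c\in\tau(\beta)$. Distinct clashing bands have disjoint disks. The disk of the leaf of $c$ has a boundary point $s_c$ off its mouth. We write $M_c$ for the union of the sets $D_p\cap A_c$ and the disks $B_\beta$ with $c\in\tau(\beta)$.
- **(P2)** For each band $\beta$, a simple arc $e_\beta$ lying in $M_c^\circ$ for all $c\in\tau(\beta)$. It joins the midpoints of the half-size copies of the mouths of $\beta$, and otherwise misses the squares $\frac12D_p$. For the leaf of $c$, its second end is a point $s'_c$ outside these squares. Distinct clashing bands have disjoint arcs.
- **(P3)** For each colour $c$, a path $\gamma_c$ from $s_c$ to $s_c'$, lying in $M_c^\circ$ after its first point. It misses the squares $\frac12D_p$. For $d\perp c$, it misses $\gamma_d$ and every $e_\beta$ with $d\in\tau(\beta)$. These paths satisfy (S2).

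**Lemma 8.** *A track belongs to a certificate if and only if it has a picture.*

*Proof.* Let $(R,\pi,f,\gamma)$ be a certificate. Apply a homeomorphism of the plane that moves points radially near each site, and takes $\pi(D_p)$ to $D_p$ and $\pi f(D_p)$ to $\frac12D_p$. It can be chosen to preserve every cell. Now take $B_\beta=\pi(\beta)$, let $e_\beta$ be the image under $\pi f$ of the midline of $\beta$, and take the paths $\pi(\gamma_c)$.

The arc $e_\beta$ lies in the union of the squares and the disks of the bands whose type contains $\tau(\beta)$. Push it slightly into the interior of this union, and treat the paths in the same way. Disjointness and membership in zones are open conditions, so we obtain a picture.

Conversely, suppose a picture is given. Let $\pi$ be the identity on the squares, and let it map each band $\beta$ homeomorphically onto $B_\beta$, taking ports to the points $s_c$. This is possible because bands in the plane are untwisted. By (P1), $\pi$ is admissible. It maps $R_c$ homeomorphically onto $M_c$, so $\gamma_c$ lifts to $R_c$.

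The arc $e_\beta$ lifts to $R_c$ for each $c\in\tau(\beta)$, and these lifts agree. Indeed, $e_\beta$ can leave a square only through the mouth of a band whose type contains all of $\tau(\beta)$. It then stays in the disk of that band until it next reaches a square.

Thicken $e_\beta$ to a thin strip, widened very close to the squares $\frac12D_p$ so that it ends in the half-size mouths. Let $f$ halve each square and map $\beta$ homeomorphically onto the lift of this strip, with $s_c$ going to the lift of $s_c'$. For sufficiently thin strips, (P2) makes $f$ admissible, and (P3) gives (S1) and (S2). □

**Lemma 9.** *Given a routing problem and the shape of a track $R$, one can construct in polynomial time an instance of weak realizability that is positive if and only if $R$ has a picture.*

*Proof.* We fix the background by a triangulation, as in [9]. Take the plane graph formed by the grid and the boundaries of the squares $D_p$ and $\frac12D_p$. Include among its vertices the ends of the mouths and the midpoints of the half-size mouths. Add a vertex $\infty$ in the outer cell, and extend the graph, after subdivision, to a simple triangulation of the sphere. Its edges may not cross each other. By Whitney's uniqueness theorem for 3-connected planar graphs, every drawing of it is the intended one up to a homeomorphism of the sphere.

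We add three kinds of edges. All crossings not forbidden below are allowed. Parallel edges can be avoided by subdivision.

*Sides.* For each band $\beta$, add paths representing the parts of its boundary outside its mouths. There are two such paths, or one through a vertex $s_c$ for the leaf of $c$. Each has an interior vertex. With the mouths they form a cycle $J_\beta$. Their edges may not cross $J_\beta$, the curves $\partial D_p$, the walls of $A_c$ for $c\in\tau(\beta)$, or the cycle of a clashing band.

*Curves.* Add each $e_\beta$ as a path of two edges that may not cross each other. For each demand add a vertex. Add $\gamma_c$ as a path from $s_c$ to $s_c'$ through the vertices of the demands involving $c$. Give $e_\beta$ the type $\tau(\beta)$, and $\gamma_c$ the type $\{c\}$. A curve of type $S$ may not cross

- the boundaries of the squares $\frac12D_p$, or the walls of $A_c$ for $c\in S$;
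- the sides of the bands whose type contains $S$, or any part of a curve $\partial D_p$ outside the mouths of these bands;
- the curves that (P2) and (P3) require it to miss.

*Guards.* An edge that may cross everything except a specified subgraph forces its ends into the same face of that subgraph. Use such edges to require that

- the sites, and the ends of the walls of $A_c$ for $c\in\tau(\beta)$, lie on the same side of $J_\beta$ as $\infty$;
- the interior vertices of the sides lie outside the squares $D_p$;
- the interior vertex of $e_\beta$ lies outside the squares $\frac12D_p$;
- the vertex of a demand $(p,Q,K)$ lies in $D_p^\circ\cap Q^\circ$.

A picture gives a weak realization. For the edges of $\gamma_c$, take simple arcs inside that path between the consecutive vertices, and perturb them into general position. The guards can be drawn because the conditions they express hold.

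Conversely, take a weak realization, and let $B_\beta$ be the closed side of $J_\beta$ that does not contain $\infty$. The interior of each square misses $J_\beta$ and contains a site, so it lies outside $B_\beta$. Hence $B_\beta$ meets the squares exactly in its mouths. In the same way, the walls of $A_c$ lie outside $B_\beta$ for $c\in\tau(\beta)$, so $B_\beta\subseteq A_c$. The disks of two clashing bands have disjoint boundaries, and each has a mouth outside the other. So they are disjoint, and (P1) holds.

An arc $e_\beta$ begins inside a square $D_p$ and inside the zones of its colours. It crosses no wall of these zones. Nor does it cross the boundary of the union of the squares and the disks of the bands whose type contains $\tau(\beta)$. So it lies in $M_c^\circ$ for each $c\in\tau(\beta)$. The same argument applies to $\gamma_c$, followed backwards from $s'_c$. The remaining parts of (P2) and (P3) were imposed directly. □

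## 5.2 The Algorithm

Given a joint network $\mathcal N$, the algorithm has three steps.

**Step 1.** Guess a sketch within the size bound of Lemma 1, check (K1)–(K5), and form its routing problem.

**Step 2.** Guess the shape of a track with at most $N$ bands.

**Step 3.** Construct the instance of Lemma 9, and run the nondeterministic algorithm of Proposition 1 on it.

**Theorem 2.** *Consistency of joint networks is in NP.*

*Proof.* The number $N$ is polynomial in the size of the sketch, so the algorithm runs in nondeterministic polynomial time. If $\mathcal N$ is consistent, then Lemma 1, Theorem 1 and Lemmas 8 and 9 give an accepting run. If some run accepts, then Lemmas 9 and 8 give a certificate. Lemma 5 gives a tight solution of the routing problem, and Lemma 2 gives a solution of $\mathcal N$. □

# 6 NP-Completeness

We now show that the upper bound is exact for both problems mentioned in the introduction.

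## 6.1 Basic RCC8 and Basic CDC Constraints

A network in one calculus is *complete and basic* if it specifies one basic relation for every ordered pair of variables. The reduction below lets regions compete for common corner points. This idea was used for possibly disconnected regions in [3].

**Theorem 3.** *Joint consistency of a complete basic RCC8 network and a complete basic CDC network over bounded connected plane regions is NP-complete.*

*Proof.* Membership in NP is a case of Theorem 2. For hardness, let $\varphi$ be a 3-CNF formula in $k\ge2$ variables. We assume that its clauses are distinct and that each has three distinct literals.

Number the literals $1,\dots,2k$. To literal $\ell$ assign the point $q_\ell=(3\ell,0)$, an *upper tooth* $[3\ell,3\ell+1]\times[0,1]$, and a *lower tooth* $[3\ell-1,3\ell]\times[-1,0]$. The upper and lower *bars* are $[2,6k+1]\times[1,2]$ and $[2,6k+1]\times[-2,-1]$. Define the following *combs*.

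- $U$ is the upper bar with all upper teeth.
- $U_i$ is the upper bar with the teeth of the two literals of variable $i$.
- $W$ is the lower bar with all lower teeth.
- $W_j$ is the lower bar with the teeth of the literals of clause $j$.

An upper comb and a lower comb can meet only at points $q_\ell$. In each unit pixel of the frame $[1,6k+2]\times[-3,3]$, take also the *diamond* spanned by the midpoints of its sides.

Introduce a variable for each comb and each diamond. Prescribe the basic RCC8 and CDC relations that hold in this configuration, except that $U_i$ and $W_j$ must be in relation DC for all $i,j$.

Suppose an assignment satisfies $\varphi$. If $\ell$ is true, cut a small triangle at $q_\ell$ from the comb $U_i$ containing that point. If $\ell$ is false, do the same to every $W_j$ containing it. Each $U_i$ is now disjoint from each $W_j$. It still touches $W$ at its false literal, and each $W_j$ still touches $U$ at a true literal. No other RCC8 relation changes, since the diamonds avoid the pixel corners. Each comb keeps its bounding rectangle and meets the interiors of the same pixels, so no CDC relation changes. Thus the network is consistent.

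Conversely, take a solution. Consider two horizontally adjacent diamond variables. Their CDC constraints force their bounding rectangles to have the same vertical projection and to lie in the given horizontal order. Their EC constraint forces the rectangles to touch. The same holds for vertical neighbours. After rescaling, these rectangles are therefore the pixels of the frame.

The CDC constraints from a comb variable to the diamond variables specify which pixels its interior meets. This interior is connected and avoids the outer ring of pixels. So the value of the variable is contained in the original comb.

As $U_i$ touches $W$, it contains $q_\ell$ for some literal $\ell$ of variable $i$. Choose one such literal for each $i$ and make it false. As $W_j$ touches $U$, it contains $q_\ell$ for some literal $\ell$ of clause $j$. By the DC constraints, this literal was not chosen, so it is true. Hence $\varphi$ is satisfiable. □

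## 6.2 RCC8 with Interior-Connectedness

An instance of RCC8$c^\circ$ is a finite set of basic RCC8 constraints and constraints saying that a variable has connected interior. It is thus a joint network without directional constraints. Its regions may be unbounded, and variables without a connectedness constraint may have infinitely many components.

**Theorem 4.** *Satisfiability of RCC8$c^\circ$ over the nonempty regular closed subsets of the plane is NP-complete. Every satisfiable instance has a solution consisting of bounded regions.*

*Proof.* Membership in NP is a case of Theorem 2. The solution produced in its proof is bounded, by Lemma 2.

Hardness follows from the familiar connection with string graphs (compare [5]), whose recognition is NP-hard [8]. Given a graph, take a connected variable for each vertex. Prescribe PO for edges and DC for non-edges. From a representation by polygonal curves in general position, thin neighbourhoods of the curves give a solution. From a solution, choose a common interior point for each edge, and draw in the interior of each region a curve through its chosen points. These curves represent the graph. □

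# 7 Conclusion

We have shown that reasoning with RCC8 and CDC constraints over connected plane regions is NP-complete, which answers the question of [13]. The upper bound covers disjunctive constraints, RA constraints, and any mixture of connected and unrestricted variables. It therefore also settles the planar decidability problem of [7].

The solutions of these networks may have to be infinitely complicated. Theorem 1 shows that the infinite part can always be produced by repeating a single step on a track with polynomially many bands.

Our results concern the usual interpretation of RCC8, in which one common point counts as contact. They do not cover the strong interpretation studied in [3], or networks in which some variables must be simple regions.
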